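# The Price of Computability in Minimum Complexity Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit (MCP) recovers any signal in $[0,1]^n$ whose $m$-bit quantization has Kolmogorov complexity at most $k$. Given $d\gtrsim k$ i.i.d. Gaussian measurements in Gaussian noise of unknown variance $\sigma^2$, its squared error is $O(\sigma^2k/d)$. But MCP is not computable. We determine how much of this worst-case guarantee an algorithm with unlimited running time can retain. We assume $d=o(n)$, $\log_2 n\le m\le n$ and $7\log_2n\le k=o(\sqrt n)$, and let $\sigma^2$ range from the quantization level $dn4^{-m}$ to $1$. Stable recovery by algorithms then has a sharp threshold at $d=2\sqrt{n\log m}$. Above it, the best asymptotic probability of achieving squared error $t\sigma^2\sqrt n/d$ is exactly $\operatorname{erf}(t/4)$. If $\sigma$ is known and $k=o(\sqrt d)$, the same law holds with $\sqrt d$ in place of $\sqrt n$. The lower bounds use no complexity-theoretic assumption.

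## I. Introduction

A universal compressed sensing decoder recovers a structured signal from a few linear measurements without being told what the structure is. Jalali and Maleki [1] took "structured" to mean that the quantized signal has a short program, and introduced minimum complexity pursuit (MCP). Jalali, Maleki and Baraniuk [2], [3] showed that MCP is stable in Gaussian noise. The number of measurements it needs is proportional to the length of the program, and it does not use the noise level.

Kolmogorov complexity is incomputable, and [2] leaves open the design of algorithms with provable guarantees. Incomputability alone does not rule such algorithms out, because a decoder never has to report a complexity. It can run all short programs in parallel and stop when one of the outputs explains the data. This raises several questions. Can some algorithm match the guarantee of MCP? If not, how many measurements do algorithms need, and how accurate can they be?

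In this paper we answer these questions, with sharp constants, for the i.i.d. Gaussian measurements of [2] in the parameter range (1)–(2) below. For example, take resolution $m=\lceil\log_2n\rceil$ and signals of Kolmogorov information dimension at most $7$. MCP recovers each of them stably from $O(\log n)$ measurements. For algorithms with the same inputs, the necessary and sufficient number is
$$(2+o(1))\sqrt{n\log\log n}.$$

The obstacle is knowing when to stop. An algorithm can never exclude that a better candidate is still to come. It must therefore check from the data that its residual is noise and contains no further signal. This check takes far more measurements than comparing two candidates does.

Section II gives the definitions, and Section III recalls the guarantee of MCP. Section IV proves the threshold and the optimal error. It also counts the halting queries needed to match MCP, and shows that a different measurement design removes the gap. Section V discusses related work, and Section VI concludes. Appendix A collects three concentration lemmas.

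## II. Definitions

### A. Notation

Logarithms are natural unless a base is shown. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Convergence in distribution is written $\Rightarrow$. For $Z\sim\mathcal N(0,1)$, recall that $\operatorname{erf}(a)=\mathrm P(|Z|\le a\sqrt2)$.

A signal $x\in[0,1]^n$ is observed through
$$y=Ax+\sigma z,$$
where $A\in\mathbb R^{d\times n}$ and $z\in\mathbb R^d$ have independent $\mathcal N(0,1)$ entries. Limits are taken as $n\to\infty$, possibly along a subsequence. The integers $d,m,k$ depend on $n$, and we assume throughout that
$$d\to\infty,\qquad d=o(n),\qquad \log_2n\le m\le n,\qquad 7\log_2n\le k=o(\sqrt n).\tag{1}$$

### B. Kolmogorov complexity

Let $[x]_m$ be $x$ with each coordinate truncated to $m$ bits. Let $K$ denote plain or prefix Kolmogorov complexity. The *Kolmogorov information dimension* of $x$ is $K([x]_m)/m$ [2]. The set of *candidates* is
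$$\mathcal C=\{[x]_m:\ x\in[0,1]^n,\ K([x]_m)\le k\}.$$
It has at most $2^{k+1}$ elements. Running all programs of length at most $k$ in parallel enumerates it, and we fix this order of enumeration.

**Definition 1.** A pair $(x,\sigma)$ is *admissible* if
$$K([x]_m)\le k\qquad\text{and}\qquad dn4^{-m}\le\sigma^2\le1.\tag{2}$$

Write $e_u=\|u-x\|^2/\sigma^2$. The lower limit on $\sigma$ gives $d\,e_{[x]_m}\le1$, so that quantization error is negligible.

### C. Computable decoders

**Definition 2.** An *$L$-decoder* is a randomized Turing machine that receives $n,d,m,k,L$, may read any binary digits of $A$ and $y$, and prints at most $L$ rational vectors, called *guesses*. It has no time limit and need not halt. It is *informed* if it may also read $\sigma$, and *blind* otherwise. When $L=1$ we simply say *decoder*.

The worst-case success probability of an $L$-decoder $D$ is
$$p_n(D,\epsilon)=\inf_{(x,\sigma)\text{ admissible}}\mathrm P\big(\text{some guess }\hat x\text{ satisfies }\|\hat x-x\|^2\le\epsilon\sigma^2\big).$$

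The decoders we construct compare rational functions of the data. Ties have probability zero, so almost surely each comparison is decided from finitely many digits.

## III. Minimum complexity pursuit

Let $R(u)=\|y-Au\|^2$. The noisy version of MCP in [2], restricted to quantized vectors, is
$$\hat x_{\rm MCP}=\arg\min_{u\in\mathcal C}R(u).$$
Its inputs are those of a blind decoder. Our benchmark is the following form of the stability theorem of [2], [3].

**Proposition 1.** If $d\ge800k$, then $\|\hat x_{\rm MCP}-x\|^2\le803\,\sigma^2k/d$ with probability tending to one, uniformly over admissible pairs.

*Proof:* Apply inequality (12) of Appendix A, with $\eta=1/2$, to both sides of $R(\hat x_{\rm MCP})\le R([x]_m)$. This gives $\frac12d\,e_{\hat x_{\rm MCP}}-200k\le\frac32+200k$. □

The same proof applies to any explicitly listed codebook of size $2^k$, and least squares over such a codebook is computable. The losses below therefore arise from requiring universality and computability together.

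## IV. Stability analysis of computable decoders

### A. The number of measurements

**Theorem 1.** Assume (1), and fix $c\in(0,1)$ and $\epsilon>0$.

(a) If $d\le(2-c)\sqrt{n\log m}$, then $p_n(D,\epsilon)\to0$ for every blind decoder $D$.

(b) If $d\ge(2+c)\sqrt{n\log m}$, then $p_n(D,\epsilon)\to1$ for some blind decoder $D$.

Thus below the threshold no blind algorithm is stable, however large a stability constant is allowed.

Both of our lower bounds come from one lemma, which constructs a simple signal on which a given decoder fails. Let
$$\Sigma=AA^T/n,\qquad \mathcal G=\{A:\|\Sigma-I_d\|<1/2\}.$$
Let $P_{x,v}$ be the law of $(A,y)$ for signal $x$ and noise variance $v$. For a matrix $\Gamma=\Gamma(A)$ that is positive definite on $\mathcal G$, define a sub-probability measure $Q(x,\Gamma)$ as follows: draw $A$, discard it unless $A\in\mathcal G$, and draw $y\sim\mathcal N(Ax,\Gamma)$. All measures are extended to include the decoder's independent coin tosses. If $h\sim\mathcal N(0,\delta I_n/n)$, then $Ah\sim\mathcal N(0,\delta\Sigma)$ given $A$, and hence
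$$\mathrm E_h\,Q(x+h,\Gamma)=Q(x,\Gamma+\delta\Sigma).\tag{3}$$

**Lemma 1.** Fix an $L$-decoder with $L\le n$, and constants $p,c_0\in(0,1)$. Suppose that for each large $n$ we are given

- an integer $J\le n$ and numbers $W\le n$, $\alpha\ge0$, $\gamma\ge1/n$ and $v_j,\delta_j,\rho_j>0$;
- measures $\mu_{j,x}$, for $0\le j\le J$ and $x\in\mathbb R^n$, of mass at most $W$ and with densities of the form $f_j(A,y-Ax)$.

Assume that the numbers are computable, and the $f_j$ lower semicomputable, uniformly in $(n,d,m,k,L,j)$. If the decoder is informed, assume that all $v_j=1$ and run it with $\sigma=1$. Suppose that for $1\le j\le J$, all $x$ and all events $\mathcal E$:

(i) $\mathrm E_h\,\mu_{j,x+h}(\mathcal E)\ge\mu_{j-1,x}(\mathcal E)-\alpha$, where $h\sim\mathcal N(0,\delta_jI_n/n)$;

(ii) $P_{x,v_j}(\mathcal E)\ge p$ implies $\mu_{j,x}(\mathcal E)\ge L\alpha+2\gamma$;

(iii) $\rho_j^2\le(1-c_0)\delta_j$, $\ \sum_{i=1}^J\sqrt{\delta_i}\le\sqrt n/(4\log n)$, and $J\gamma>LW$.

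Then for each large $n$ there are $1\le j\le J$ and a rational $x\in(0,1)^n$ with $K([x]_m)\le7\log_2n$ such that
$$P_{x,v_j}(\text{some guess is within }\rho_j\text{ of }x)<p.$$

*Proof:* Suppose the conclusion fails for some large $n$. Let $N\le L$ be the number of guesses ever printed. Let $N_{j,x}$ be the number of those at distance more than $\rho_j$ from $x$. Put
$$\Psi_j(x)=\int N\,d\mu_{j,x},\qquad \Psi_j^-(x)=\int N_{j,x}\,d\mu_{j,x}.$$
Both lie in $[0,LW]$. By Fatou's lemma, $\Psi^-_j$ is lower semicontinuous in $x$.

For rational $x$, the number $\Psi^-_j(x)$ is also lower semicomputable. Indeed, a finite computation reads finitely many digits and coins. So, up to a null set, the event that the $i$th guess exists and is farther than $\rho_j$ from $x$ is an enumerable disjoint union of products of dyadic boxes and coin cylinders. The integral of the density over each of these can be approximated from below.

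Let $x_0=(\frac12,\dots,\frac12)$ and
$$\mathcal B_j=\Big\{x:\ \|x-x_0\|_\infty<\frac{\log n}{\sqrt n}\sum_{i=1}^j\sqrt{\delta_i}\Big\}\subset(0,1)^n .$$
Trivially $\Psi_0(x_0)\ge0$. We construct by induction points $x_j\in\mathcal B_j$ with $\Psi_j(x_j)\ge j\gamma$. At $j=J$ this contradicts $J\gamma>LW$.

Given $x_{j-1}$, let $X=x_{j-1}+h$ with $h\sim\mathcal N(0,\delta_jI_n/n)$. Summing (i) over the events $\{N\ge i\}$, $1\le i\le L$, gives
$$\mathrm E\,\Psi_j(X)\ge(j-1)\gamma-L\alpha.$$

Next we show that almost all of these guesses are far from $X$. Fix $A$, $y$ and the coins, which fixes the guesses. The weight $f_j(A,y-AX)$ depends only on the projection of $h$ onto the row space of $A$. The projection of $h$ onto $\ker A$ is an independent isotropic Gaussian vector of dimension $n-d$. Among balls of a given radius, the centered one has the largest Gaussian measure. So, given the first projection, a fixed guess is within $\rho_j$ of $X$ with probability at most
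$$\eta_1=\mathrm P\big(\chi^2_{n-d}\le(1-c_0)n\big)=e^{-\Omega(n)}.$$
By Fubini's theorem, $\mathrm E[\Psi_j(X)-\Psi_j^-(X)]\le LW\eta_1$.

Also, $\mathrm P(X\notin\mathcal B_j)\le\eta_2=2ne^{-(\log n)^2/2}$. For large $n$ we have $LW(\eta_1+\eta_2)<1/n\le\gamma$. Hence some $x\in\mathcal B_j$ satisfies
$$\Psi_j^-(x)>(j-2)\gamma-L\alpha.\tag{4}$$
By lower semicontinuity, some rational $x\in\mathcal B_j$ does too.

Search all rational points in parallel, and let $x_j$ be the first for which both $x\in\mathcal B_j$ and (4) are confirmed. One fixed program computes $[x_j]_m$ from the six integers $n,d,m,k,L,j$, each at most $n$. Therefore, for large $n$,
$$K([x_j]_m)\le6\log_2n+O(\log\log n)\le7\log_2n.$$

By our supposition, the event $\mathcal E$ that some guess is within $\rho_j$ of $x_j$ has $P_{x_j,v_j}(\mathcal E)\ge p$. Since $N\ge N_{j,x_j}+\mathbb 1_{\mathcal E}$, (ii) and (4) give $\Psi_j(x_j)\ge j\gamma$. This completes the induction. □

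*Proof of Theorem 1(a):* We may assume that $\epsilon$ is an integer. Fix $p\in(0,1)$ and an integer $b$ with $4^b\ge2\epsilon+1$. We apply Lemma 1 with $L=W=1$, $\alpha=0$, $J=\lfloor m/(6b)\rfloor$, $\gamma=2/J$, and
$$v_j=4^{-bj},\qquad\delta_j=v_{j-1}-v_j,\qquad\rho_j^2=\epsilon v_j,\qquad\mu_{j,x}=Q(x,v_j\Sigma).$$
For large $n$ we have $dn\le n^{5/3}\le4^{5m/6}$, so every $v_j$ is in the range (2). Condition (i) follows from (3), and (iii) holds with $c_0=1/2$.

To check (ii), let $\lambda_i$ be the eigenvalues of $\Sigma$. On $\mathcal G$,
$$\mathcal L:=\log\frac{dP_{x,v_j}}{d\mu_{j,x}}=\frac12\sum_{i=1}^d\big[(\lambda_i^{-1}-1)\zeta_i^2+\log\lambda_i\big].$$
Here the $\zeta_i$ are the coordinates of $(y-Ax)/\sqrt{v_j}$ in an eigenbasis of $\Sigma$. Under $P_{x,v_j}$ they are i.i.d. $\mathcal N(0,1)$ given $A$, so the law of $\mathcal L$ does not depend on $x$ or $j$.

By Lemma 4 and a Taylor expansion, the mean of $\mathcal L$ given $A$ is
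$$\big(\tfrac14+o_P(1)\big)\|\Sigma-I_d\|_F^2=(1+o_P(1))\frac{d^2}{4n},$$
and its variance given $A$ is $O_P(d^2/n)$. We have $d^2/(4n)\le(1-c/2)^2\log m$ and $m\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ both $A\in\mathcal G$ and $\mathcal L\le(1-c/2)\log m$. Thus $P_{x,v_j}(\mathcal E)\ge p$ implies
$$\mu_{j,x}(\mathcal E)\ge(p-o(1))\,m^{-1+c/2}\ge4/J$$
for large $n$, which is (ii). Lemma 1 gives $p_n(D,\epsilon)<p$ for large $n$, and $p$ was arbitrary. □

*Proof of Theorem 1(b):* Let $\xi=1/\lceil(\log m)^{1/4}\rceil$. Then $\xi\to0$, and for large $n$
$$\xi^2d\ge\sqrt n,\qquad\text{so that}\qquad k=o(\xi^2d).\tag{5}$$
Split the measurements into a block $(A_0,y_0)$ of $d_0=\lceil\xi d\rceil$ rows and a block $(A_1,y_1)$ of $d_1=d-d_0$ rows. Let $z_0,z_1$ be their noise vectors and $R_0,R_1$ their squared residuals.

The decoder enumerates $\mathcal C$. The first candidate is called a *record*. A later candidate is a record if its value of $R_0$ is less than $1-\xi$ times that of the previous record. The decoder outputs the first record $\hat u$ that passes the test
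$$S(u):=\frac{\|A_1^T(y_1-A_1u)\|^2}{R_1(u)}<n+3\xi d.\tag{6}$$

*The records.* Apply Lemma 3 to block 0 with $\eta=\sqrt{k/(\xi d_0)}$, which tends to zero by (5). With probability $1-o(1)$, uniformly over $\mathcal C$,
$$\frac{R_0(u)}{\sigma^2\|z_0\|^2}=1+(1+o(1))e_u+o(\xi).\tag{7}$$
Condition on a block 0 satisfying (7). The whole finite sequence of records is now fixed, and block 1 is independent of it.

The last record $u$ satisfies $(1-\xi)R_0(u)\le R_0([x]_m)$, so it has $e_u\le(1+o(1))\xi$. For $a\ge\xi$, (7) also shows that at most
$$1+\xi^{-1}\log\frac{1+3a}{1-\xi}$$
records have $e_u\le a$. So there are $O(1)$ records with $e_u\le8\xi$, and $O(\xi^{-2})$ with $e_u\le1/\xi$. Since always $e_u\le n/\sigma^2\le4^m$, there are $O(m/\xi)$ records in all.

*The test.* For a candidate $u$, put $g=A_1(x-u)/\|x-u\|$ and
$$r=(y_1-A_1u)/\sigma=z_1+\sqrt{e_u}\,g.$$
Let $\Pi$ be the projection onto $(x-u)^\perp$. If $u=x$, use any fixed direction in place of $x-u$. Then
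$$S(u)=U_u+V_u,\qquad U_u=\frac{\langle g,r\rangle^2}{\|r\|^2},\qquad V_u=\frac{\|\Pi A_1^Tr\|^2}{\|r\|^2}.\tag{8}$$
Since $A_1\Pi$ is independent of $(g,z_1)$, we have $V_u\sim\chi^2_{n-1}$.

By Lemma 3 and (5), with probability $1-o(1)$ all candidates satisfy
$$\langle g,r\rangle=d\big[(1+o(1))\sqrt{e_u}+o(\xi)\big],\qquad \|r\|^2=(1+o(1))\,d\,(1+e_u),$$
and therefore
$$U_u=d\Big[(1+o(1))\frac{e_u}{1+e_u}+o(\xi)\Big].$$
We intersect with this event and bound the tails of $V_u$ by Lemma 2.

- The last record fails the test only if $V_u\ge n+\xi d$. This has probability $o(1)$, because $\xi d\ge\sqrt n/\xi$.
- A record with $8\xi<e_u\le1/\xi$ has $U_u\ge7\xi d$, so it passes only if $V_u\le n-4\xi d$. By (5), this has probability at most $\exp(-2\xi^{-2})$. The sum over the $O(\xi^{-2})$ such records is $o(1)$.
- A record with $e_u>1/\xi$ passes only if $V_u\le n-(1-o(1))d$. This has probability at most $\exp(-(1-o(1))d^2/(4n))\le m^{-1-c}$. The sum over the $O(m/\xi)$ such records is $o(1)$.

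Hence, with probability $1-o(1)$ uniformly over admissible pairs, the decoder halts and $\hat u$ is one of the $O(1)$ records with $e_u\le8\xi$. Since $\xi\to0$, this proves (b). □

### B. The reconstruction error

We now find the best possible error, both with and without knowledge of $\sigma$. The number of guesses $L$ may depend on $n$.

**Theorem 2.** Assume (1). For informed decoders, let $\nu=d$. For blind decoders, let $\nu=n$ and assume $d\ge(2+c)\sqrt{n\log m}$ for a fixed $c>0$. Fix $t>0$ and put
$$\epsilon_n=\frac{t\sqrt\nu}{Ld}.$$

(a) If $L\le\sqrt\nu$, then every $L$-decoder satisfies $\limsup p_n(D,\epsilon_n)\le\operatorname{erf}(t/4)$.

(b) If $kL=o(\sqrt\nu)$, then for every $s\in(0,t)$ some $L$-decoder satisfies $\liminf p_n(D,\epsilon_n)\ge\operatorname{erf}(s/4)$.

For $L=1$ and $k=o(\sqrt\nu)$, the factor $k$ in the error of MCP is thus replaced by $\sqrt d$ when the noise level is known, and by $\sqrt n$ when it is not.

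*Proof of (a):* Fix $p$ with $\operatorname{erf}(t/4)<p<1$. Increasing $t$ slightly, we may assume that it is rational. Choose a rational $t'>t$ with $\operatorname{erf}(t'/4)<p$. Let $Z\sim\mathcal N(0,1)$ have density $\phi$, and define $z_p$ by $\mathrm P(|Z|\le z_p)=p$. Then $2\sqrt2z_p>t'$.

The function
$$\psi_M(z)=\int_{-M}^M\exp\Big(\frac{az}{\sqrt2}-\frac{a^2}4\Big)\,da$$
is even and increasing in $|z|$. As $M\to\infty$ it increases to $\sqrt2/\phi(z)$. So we can fix an integer $M$ and a rational $\gamma>0$ with
$$\mathrm E\big[\psi_M(Z)\mathbb 1_{|Z|\le z_p}\big]\ge t'+3\gamma.\tag{9}$$

Let $F=d/\sqrt\nu$, which tends to infinity. Set
$$\delta_j=\delta=\frac{t'}{LF},\qquad\alpha=\frac{t'}L,\qquad W=2M,\qquad J=\lfloor2ML/\gamma\rfloor+1.$$
In the informed case let $B=\Sigma$ and $v_j=1$. In the blind case let $B=\Sigma-I_d$ and $v_j=1-j\delta$. Since $J\delta=O(1/F)$, we have $v_j=1-o(1)$ uniformly in $j$, so every $v_j$ is in the range (2). Put $\rho_j^2=\epsilon_nv_j$ and
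$$\mu_{j,x}=\int_{-M}^MQ\Big(x,\ v_jI_d+\frac aFB\Big)\,da.$$
These covariances are positive definite on $\mathcal G$ for large $n$.

Condition (iii) of Lemma 1 holds because $\rho_j^2\le(t/t')\delta$ and $J\sqrt\delta=O(\sqrt L)=O(n^{1/4})$. In both cases,
$$v_jI_d+\frac aFB+\delta\Sigma=v_{j-1}I_d+\frac{a+\alpha}FB .$$
So by (3), $\mathrm E_h\mu_{j,x+h}$ equals $\mu_{j-1,x}$ with its interval of integration shifted by $\alpha$. This proves (i).

To check (ii), let $\beta_i$ be the eigenvalues of $B/(Fv_j)$. On $\mathcal G$ we have $\max_i|\beta_i|\le2/F\to0$. By Lemma 4, $\sum_i\beta_i^2\to1$ in probability. Take $\zeta_i$ as in the proof of Theorem 1(a). On $\mathcal G$, the log-density of $Q(x,v_jI_d+aB/F)$ with respect to $P_{x,v_j}$ is
$$\frac12\sum_i\Big[\frac{a\beta_i\zeta_i^2}{1+a\beta_i}-\log(1+a\beta_i)\Big]=\frac{aZ_n}{\sqrt2}-\frac{a^2}4+o_P(1),$$
uniformly in $|a|\le M$, where $Z_n=\sum_i\beta_i(\zeta_i^2-1)/\sqrt2$. This is a second-order Taylor expansion, using $\sum_i\beta_i^2\zeta_i^2\to1$ in probability.

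Lyapunov's central limit theorem, applied given $A$, yields $Z_n\Rightarrow Z$. Hence, under $P_{x,v_j}$,
$$\Lambda:=\frac{d\mu_{j,x}}{dP_{x,v_j}}\Rightarrow\psi_M(Z),$$
uniformly in $j$ and $x$. Let $\tau=\psi_M(z_p)$. If $P_{x,v_j}(\mathcal E)\ge p$, then
$$\mu_{j,x}(\mathcal E)=\mathrm E[\Lambda\mathbb 1_{\mathcal E}]\ge\tau p-\mathrm E(\tau-\Lambda)_+=\mathrm E\big[\psi_M(Z)\mathbb 1_{|Z|\le z_p}\big]-o(1).$$
The last step uses that $(\tau-\cdot)_+$ is bounded and continuous on $[0,\infty)$. By (9), the right side is at least $t'+2\gamma=L\alpha+2\gamma$ for large $n$. This is (ii), and Lemma 1 gives $p_n(D,\epsilon_n)<p$ for large $n$. □

*Proof of (b):* We may assume that $s$ is rational. We first construct statistics $\hat R$ and $\hat\sigma$ such that, uniformly over admissible pairs,
$$\frac{\|z_1\|^2-\hat R/\sigma^2}{\sqrt{2\nu}}\Rightarrow\mathcal N(0,1),\qquad \frac{\hat\sigma}{\sigma}=1+o_P(1).\tag{10}$$

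In the informed case, let block 1 consist of all the measurements, and take $\hat R=d\sigma^2$ and $\hat\sigma=\sigma$.

In the blind case, run the decoder of Theorem 1(b) to obtain $\hat u$, and take
$$\hat R=R_1(\hat u)\Big(1-\frac{S(\hat u)-n}{d_1}\Big),\qquad\hat\sigma^2=\frac{R_1(\hat u)}{d_1}.$$
Let $V=\|A_1^Tz_1\|^2/\|z_1\|^2$, which is $\chi^2_n$. We claim that $\hat\sigma/\sigma=1+o_P(1)$ and
$$\|z_1\|^2-\hat R/\sigma^2=V-n+o_P(\sqrt n).$$
These two claims imply (10). Given block 0, with probability $1-o(1)$ the vector $\hat u$ is one of $O(1)$ fixed candidates with $e_u\le8\xi$. So it suffices to prove the claims with $\hat u$ replaced by one fixed such $u$.

In the notation of (8), $\hat\sigma^2/\sigma^2=\|r\|^2/d_1=1+o_P(1)$, and
$$\frac{\hat R}{\sigma^2}=\Big(\|r\|^2-\frac{\langle g,r\rangle^2}{d_1}\Big)-(V_u-n)\frac{\|r\|^2}{d_1}.$$
The vectors $r$ and $z_1$ have the same projection onto $g^\perp$. Therefore
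$$\|r\|^2-\frac{\langle g,r\rangle^2}{\|g\|^2}=\|z_1\|^2-\frac{\langle g,z_1\rangle^2}{\|g\|^2}=\|z_1\|^2-O_P(1).$$
Replacing $\|g\|^2$ by $d_1$ on the left changes it by $O_P(\sqrt d)=o_P(\sqrt n)$. Since $V_u-n=O_P(\sqrt n)$, it remains to show that $V_u-V=o_P(\sqrt n)$.

Let $V'=\|\Pi A_1^Tz_1\|^2/\|z_1\|^2$, so that $V=V'+O_P(1)$. Given $(g,z_1)$, the difference $V_u-V'$ is a sum of $n-1$ independent copies of $Y^2-Y'^2$. Here $Y,Y'$ are standard normal with correlation $\varrho=\langle r,z_1\rangle/(\|r\|\|z_1\|)$. Its conditional mean is zero and its conditional variance is $4(n-1)(1-\varrho^2)$. As $e_u\to0$, we have $\varrho\to1$ in probability. This proves the claims.

Now put $\Delta=s\sqrt\nu/L$ and
$$\theta_i=\hat R+\hat\sigma^2(i-L/2)\Delta,\qquad 0\le i\le L.$$
The decoder enumerates $\mathcal C$ from the start. For each $1\le i\le L$, it prints the first candidate with $R_1(u)<\theta_i$, if one appears.

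Let $R_*=\min_{u\in\mathcal C}R_1(u)$. By (12), with probability $1-o(1)$ we have $R_*/\sigma^2=\|z_1\|^2+O(k)$. Since $k=o(\sqrt\nu)$, (10) gives
$$\mathrm P(\theta_0\le R_*<\theta_L)\to\mathrm P\Big(|Z|\le\frac{s}{2\sqrt2}\Big)=\operatorname{erf}(s/4).$$
On this event, take the least $i$ with $R_*<\theta_i$. The corresponding guess $u$ is printed, and $R_1(u)<R_*+\hat\sigma^2\Delta$. By (12), for each fixed $\eta\in(0,1)$,
$$(1-\eta)\,d_1e_u\le(1+o_P(1))\frac{s\sqrt\nu}L+O(k/\eta).\tag{11}$$
Up to this point we have used only $k=o(\sqrt\nu)$. If $kL=o(\sqrt\nu)$ and $\eta<1-s/t$, then (11) gives $e_u\le\epsilon_n$ outside an event of probability $o(1)$. □

Theorem 2 also measures how far the guarantee of MCP is from being computable.

**Corollary 1.** In the setting of Theorem 2, let $k=o(\sqrt\nu)$. Consider decoders that may ask an oracle $q$ yes/no questions before printing a single guess.

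(a) For any oracle, achieving squared error $O(\sigma^2k/d)$ with worst-case probability bounded away from zero requires $q\ge\log_2(\sqrt\nu/k)-O(1)$.

(b) For each fixed $p<1$, asking $q=\lceil\log_2(\sqrt\nu/k)\rceil$ questions about the halting problem suffices for squared error $O_p(\sigma^2k/d)$ with worst-case probability at least $p$, for large $n$.

*Proof:* Let $L=2^q$. Simulating all $L$ strings of answers in parallel gives an $L$-decoder. If $kL/\sqrt\nu\to0$ along a subsequence, then $O(k/d)\le t\sqrt\nu/(Ld)$ eventually, for every $t>0$. By Theorem 2(a), the success probability tends to zero along that subsequence. This proves (a).

For (b), use the thresholds $\theta_i$ above, with $\operatorname{erf}(s/4)>p$. Round the data and thresholds to rationals so finely that every $R_1(u)$, $u\in[0,1]^n$, and every $\theta_i$ moves by at most $\hat\sigma^2$. This change is absorbed in the $O(k)$ terms. Whether some candidate has $R_1(u)<\theta_i$ is now an instance of the halting problem. On the event $R_*<\theta_L$, binary search finds the least such $i\ge1$ with $q$ questions. Since $\sqrt\nu/L\le k$, (11) gives the claimed error. □

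### C. Repeated measurements

Theorems 1 and 2 concern the i.i.d. matrices of [2]. The next example shows that they do not extend to all matrices, even when each row is a standard Gaussian vector.

**Proposition 2.** Assume (1) and $d\ge1600k$. Draw $\ell=800k$ independent standard Gaussian rows, and measure each of them $2T$ times with independent noise, where $T=\lfloor d/(2\ell)\rfloor$. Then a blind decoder achieves squared error at most $4800\,\sigma^2k/d$ with probability tending to one, uniformly over admissible pairs.

*Proof:* Let $\bar A$ be the matrix of distinct rows. Let $y'$ and $y''$ be the averages of the first and of the last $T$ repetitions. Then
$$\bar y=\frac{y'+y''}2=\bar Ax+\bar\sigma\bar z,\qquad w=\frac{y'-y''}2=\bar\sigma z',$$
where $\bar z,z'$ are standard Gaussian vectors and $\bar\sigma^2=\sigma^2/(2T)\in[\sigma^2\ell/d,\ 2\sigma^2\ell/d]$.

Output the first candidate with $\|\bar y-\bar Au\|^2<2\|w\|^2$. Both $\|\bar z\|^2$ and $\|z'\|^2$ equal $(1+o_P(1))\ell$. Apply (12) to the averaged model with $\eta=1/2$, so that its additive term is $\ell/4$. With probability $1-o(1)$, the candidate $[x]_m$ passes the test, and every passing candidate has $\|u-x\|^2\le3\bar\sigma^2\le 4800\,\sigma^2k/d$. □

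So an algorithm can do far better with repeated measurements than with fresh ones, because repetition reveals the size of the noise.

## V. Related work

Recovery of the simplest solution of a linear system was studied by Donoho, Kakavand and Mammen [4], and was extended to quantized real signals and to noise in [1]–[3]. Converse results in this area, such as the counting bound of [4] and the information dimension bound of Wu and Verdú [5], do not distinguish computable decoders from incomputable ones. Later schemes replace Kolmogorov complexity by a given compression code [6] or by an empirical entropy [7], [8]. They address smaller signal classes, so our lower bounds do not conflict with them. We know of no earlier separation between MCP and all computable decoders in the model of [2].

The closest result in spirit is due to Soloveichik [9]. He showed that a computable learner of arbitrary computable classifiers has no distribution-free sample bound, although an incomputable learner has one. Further separations are known in computable PAC learning [10]. In our problem the sampling distribution is fixed, and the price of computability is finite and is determined exactly. Vereshchagin and Vitányi proved that Kolmogorov's structure functions cannot be computed to any reasonable precision [11], and studied denoising by Kolmogorov complexity [12].

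Several ingredients of our proofs are borrowed. That the first counterexample found by a search has a short description is the Berry paradox argument, as used by Chaitin [13]. Decoding by enumeration until a consistent candidate appears is standard in algorithmic information theory; see, for example, [14]. Replacing $q$ oracle questions by $2^q$ guesses comes from the theory of bounded queries [15].

The orders $d^{-1/2}$ and $\sqrt n/d$ are known rates for detecting a dense signal and for estimating its strength [16], [17]. Testing rates also limit the size of honest confidence sets [18], [19]. Those lower bounds use large families of alternatives whose typical members have high complexity. They do not limit estimation over $\mathcal C$, as Proposition 1 shows. Lemma 1 is the step that makes them apply to computable estimation of simple signals. The statistic $\hat R$ is a version of Dicker's variance estimator [20], applied to a residual. Ward [21] used held-out measurements to validate compressed sensing estimates.

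## VI. Conclusion

We have studied how far the stability guarantee of MCP carries over to algorithms, for i.i.d. Gaussian measurements and worst-case signals in the range (1)–(2). With unknown noise level, algorithms need $(2+o(1))\sqrt{n\log m}$ measurements, even for signals whose programs have logarithmic length. Above this threshold their optimal squared error is of order $\sigma^2\sqrt n/d$. With known noise level and $k=o(\sqrt d)$, it is of order $\sigma^2/\sqrt d$. The hard signal depends on the decoder, and the matching algorithms come with no bound on their running time.

## Appendix A

**Lemma 2** ($\chi^2$ concentration [22, Lemma 1]). For $a>0$,
$$\mathrm P\big(\chi^2_\ell\ge\ell+2\sqrt{\ell a}+2a\big)\le e^{-a},\qquad\mathrm P\big(\chi^2_\ell\le\ell-2\sqrt{\ell a}\big)\le e^{-a}.$$

**Lemma 3.** Let $k\le d$ and $k\to\infty$. Fix $x$ and $\sigma>0$. Put $g_u=A(x-u)/\|x-u\|$, using any fixed unit direction if $u=x$. With probability $1-o(1)$, uniformly in $x$ and $\sigma$, the three quantities
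$$\big|\|z\|^2-d\big|,\qquad\big|\|g_u\|^2-d\big|,\qquad|\langle g_u,z\rangle|$$
are at most $7\sqrt{kd}$ for all $u\in\mathcal C$. On this event, for all $u\in\mathcal C$ and all $\eta\ge14\sqrt{k/d}$,
$$\Big|\frac{R(u)}{\sigma^2}-\|z\|^2-d\,e_u\Big|\le\eta\,d\,e_u+\frac{100k}\eta.\tag{12}$$

*Proof:* Each $g_u$ is a standard Gaussian vector independent of $z$. Use Lemma 2 with $a=2k$, together with
$$\mathrm P\big(|\langle g_u,z\rangle|>2\sqrt k\,\|z\|\big)\le2e^{-2k}.$$
The bound on $\|z\|^2$ implies $\|z\|^2\le8d$. So all three bounds hold except with probability $O(2^ke^{-2k})$.

Now $R(u)/\sigma^2=\|z+\sqrt{e_u}\,g_u\|^2$. Hence the left side of (12) is at most
$$7\sqrt{k/d}\;d\,e_u+14\sqrt{k\,d\,e_u}.$$
The first term is at most $\eta\,d\,e_u/2$. The second is at most $\eta\,d\,e_u/2+98k/\eta$. □

**Lemma 4.** If $d\to\infty$ and $d=o(n)$, then $\|\Sigma-I_d\|=o_P(1)$ and $\|\Sigma-I_d\|_F^2=(1+o_P(1))\,d^2/n$.

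*Proof:* All singular values of $A$ lie within $2\sqrt d$ of $\sqrt n$ with probability at least $1-2e^{-d/2}$ [23, Theorem II.13]. This gives the first claim.

The sum $\sum_{i,j}(\Sigma-I_d)_{ij}^2$ has mean $d(d+1)/n$. Each term has second moment $O(n^{-2})$, and terms with disjoint index sets are independent. So the variance is $O(d^3/n^2)$, and Chebyshev's inequality gives the second claim. □
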